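\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\V}{\mathcal V}
\newcommand{\ii}{\mathrm i}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\title{A Capacity Approximation Logarithmic in the Width for Layered Rayleigh Networks without Channel Knowledge at the Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $K$ sources that reach a $K$-antenna destination in $D$ hops, through layers of $K$ single-antenna relays. The channels undergo i.i.d.\ Rayleigh fast fading, which only the destination knows. Kolte and \"Ozg\"ur determined the sum-capacity of this network to within $K\log D+K$ nats by comparing compress-and-forward with the cutset bound.

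In this paper, we determine it to within $4\log K+15$ nats, for every $K$, every $D$ and every SNR. The gap is thus independent of the depth, and logarithmic rather than linear in the width. The approximation is given by a scalar recursion with one step per layer. The main ingredient is a new upper bound, obtained from a logarithmic Sobolev inequality on an ellipsoid defined by the channel matrix. It shows that, in this model, no relaying strategy gains more than $4\log K+15$ nats in sum-rate over Gaussian quantization time-shared with noncoherent decoding.
\end{abstract}

\section{Introduction}

Consider a message that crosses a long chain of fading links. A relay that knows the fading can decode the message and discard the noise. A relay that does not know it can decode only at a rate of about $\log\log\mathrm{SNR}$ \cite{LM03}. To support higher rates it must pass on a description of what it received, and leave the decoding to a destination that knows the fading. Part of this description is noise, and every later link has to carry that part too. How much rate is lost in this way, and how should the relays form their descriptions?

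Kolte and \"Ozg\"ur \cite{KO13} studied this question for a network with $D$ hops and $K$ nodes per layer, with i.i.d.\ Rayleigh fast fading known only at the destination. The general results on compress-and-forward \cite{ADT11,LKEC11} leave a gap of order $KD$ for this network. By coarsening the quantizers in proportion to $D$, Kolte and \"Ozg\"ur proved that the sum-capacity satisfies
\begin{equation}\label{eq:old}
C(P)-K\log D-K\le C_{sum}\le C(P),
\end{equation}
where $P$ is the SNR and $C(P)$, the ergodic capacity of a $K\times K$ MIMO channel, is the cutset bound. The same gap appears in the journal version \cite{KOE15}, and to our knowledge it is the best published one for this model. If \emph{all} nodes know the fading, computation alignment \cite{NNW13} achieves a gap of $7K^3+5K\log_2K$ bits for $P\ge1$, at any depth. All of these gaps are at least linear in $K$. A gap logarithmic in the number of relays is known for the diamond network \cite{CO12}, which has a single degree of freedom. For general Gaussian networks, the gap to the cutset bound can be linear in the number of nodes \cite{CO15,WO18}.

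We show that, in the model of \cite{KO13},
\[
r_D-2\le C_{sum}\le r_D+4\log K+13,
\]
where $r_D$ is obtained from $C(P)$ by applying an explicit scalar map $D-1$ times (Theorem~\ref{thm:main}). The uncertainty per source is therefore $O(\log K/K)$ as $K\to\infty$, uniformly in the depth and the SNR, whereas in \eqref{eq:old} it is $\log D+1$. For $K\ge2$ the new lower bound is never below the one in \eqref{eq:old}. Neither side of \eqref{eq:old} has this accuracy, so we need both a better strategy and a new converse.

The strategy combines known ideas. It is noisy network coding \cite{LKEC11} with the coarse quantization of \cite{KO13}, with levels chosen layer by layer through a recursion, as in Hong and Caire \cite{HC13} and Hong, Mari\'c and Hui \cite{HMH15}. We add bursty transmission, familiar from low-SNR relaying \cite{ND10}, and slots in which the relays decode noncoherently.

The converse is the main contribution. Like the bound of Wu and \"Ozg\"ur \cite{WO18}, it weighs what a relay reveals about the signal against what it reveals about its own noise. Like converses for oblivious relays \cite{EZCS17}, it does so through Fisher information, although our relays know the codebooks and may process their observations arbitrarily. That logarithmic Sobolev inequalities turn Fisher information into bounds on mutual information was observed by Aras, Lee, Pananjady and Courtade \cite{ALPC19}. We apply Brendle's sharp inequality for submanifolds \cite{B22} to a linear image of the sphere of input directions. Along that sphere, apart from a common phase, the input acts through a part of the channel matrix that is independent of what the relays observe. This is what removes the loss linear in $K$.

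\section{Model and Preliminaries}\label{sec:model}

\subsection{Model}
The model is that of \cite{KO13}, with the noise variance normalized to one. The node set $\mathcal N$ is divided into layers $\V_0,\dots,\V_D$. Layer $\V_0$ consists of $K$ single-antenna sources $s_1,\dots,s_K$, with independent uniform messages of rates $R_1,\dots,R_K$. Each of $\V_1,\dots,\V_{D-1}$ consists of $K$ single-antenna relays, and $\V_D$ is a destination $d$ with $K$ antennas. Hop $i$ is the channel
\[
Y_i[t]=H_i[t]X_{i-1}[t]+Z_i[t],\qquad 1\le i\le D,
\]
where $X_i[t],Y_i[t]\in\CC^K$ are sent and received by layer $i$ at time $t$. All entries of the matrices $H_i[t]$ and the vectors $Z_i[t]$ are i.i.d.\ $\CN(0,1)$. Each transmitter has average power at most $P>0$. The input of a relay depends only on its own past observations. The destination knows every $H_i[t]$, and the other nodes know only the statistics. The sum-capacity $C_{sum}$ is the supremum of $\sum_jR_j$ over rates achievable with vanishing average error probability.

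\subsection{Preliminaries}
Logarithms are natural, $\gamma=0.577\ldots$ is Euler's constant, $h$ is differential entropy, and $\Ent$ is discrete entropy. We identify $\CC^K$ with $\RR^{2K}$, with inner product $\ip xy=\mathrm{Re}\,x^\dagger y$, and take gradients in this sense. Bold letters denote blocks of $n$ symbols. We say that $U$ is \emph{generated from} a channel output $Y$ if, given $Y$, it is independent of the input and the fading of that channel.

We use the following three known results.

\paragraph*{Noisy network coding} Fix independent inputs $X_v$ that meet the power constraints and quantizers $p(\hat y_v|y_v)$, and let $H$ collect all fading coefficients. By \cite[Theorem~1 and Section~V]{LKEC11}, with $H$ counted as part of the destination's output as in \cite{KO13}, a rate tuple is achievable in a memoryless network if
\begin{equation}\label{eq:nnc}
\sum_{j:s_j\in\Omega}R_j<I(X_\Omega;\hat Y_{\Omega^c},Y_d|X_{\Omega^c},H)-I(Y_\Omega;\hat Y_\Omega|X_{\mathcal N},\hat Y_{\Omega^c},Y_d,H)
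\end{equation}
for every nonempty $\Omega\subseteq\mathcal N\setminus\{d\}$.

\paragraph*{The inequalities of Stam and Efroimovich} Let $\xi$ be a real random variable with finite variance and a $C^1$ density $f$, and let $J(\xi)=\int f'^2/f$. Stam's inequality \cite{S59} states that $h(\xi)\ge\frac12\log(2\pi e/J(\xi))$. Suppose that $U$ has a positive conditional density $\varphi_u(x)$ given $\xi=x$, smooth in $x$, and that the score $(\log\varphi_U)'(\xi)$ has mean zero given $\xi$. Applying Stam's inequality to the posterior laws, and then Jensen's inequality, gives Efroimovich's inequality (see \cite{ALPC19}) in the form
\begin{equation}\label{eq:efr}
I(\xi;U)\le\tfrac12\log\Big(\Var(\xi)\big(J(\xi)+\EE[(\log\varphi_U)'(\xi)^2]\big)\Big).
\end{equation}

\paragraph*{Brendle's inequality} Let $\Sigma$ be a compact $m$-dimensional submanifold of a Euclidean space, without boundary. Let $\kappa$ be the length of its mean curvature vector, the trace of the second fundamental form. By \cite[Theorem~1]{B22}, every smooth positive probability density $f$ on $\Sigma$ satisfies
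\begin{equation}\label{eq:brendle}
\int_\Sigma f\log f\le-m-\frac m2\log(4\pi)+\int_\Sigma f\big(|\nabla^\Sigma\log f|^2+\kappa^2\big).
\end{equation}

Let $C_{a,b}(s)=\EE\log\det(I+sHH^\dagger)$ for a $b\times a$ matrix $H$ with i.i.d.\ $\CN(0,1)$ entries, and let $C(s)=C_{K,K}(s)$. The function $C$ is increasing and concave, with $C(0)=0$.

\begin{lemma}\label{lem:C}
Let $s\ge0$, $z\ge1$ and $M,M'\in\{0,\dots,K\}$. Then
\begin{itemize}
\item[a)] $C(s)\le K\log(1+Ks)$ and $C(zs)\le C(s)+K\log z$;
\item[b)] $C(zs)\ge C(s)+\frac13\log z$ if $s\ge K^{-2}$;
\item[c)] $C_{M,K-M'}(s)\ge(M-M')^+C(s)/K$.
\end{itemize}
\end{lemma}
\begin{proof}
Part a) follows from Jensen's inequality and $1+zx\le z(1+x)$.

For b), let $x=\tr(HH^\dagger)/K^2$, so that $\EE x=1$ and $\EE x^2\le2$. Let $\lambda_k$ be the eigenvalues of $HH^\dagger$. For $s\ge K^{-2}$, the Cauchy--Schwarz inequality gives
\[
sC'(s)=\EE\sum_k\frac{s\lambda_k}{1+s\lambda_k}\ge\EE\frac x{1+x}\ge\frac{(\EE x)^2}{\EE[x(1+x)]}\ge\frac13 .
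\]

For c), appending a Gaussian column $v$ to $H$ increases $C_{a,b}(s)$ by $\EE\log(1+sv^\dagger(I+sHH^\dagger)^{-1}v)$, which decreases with $a$. So $C_{a,b}$ is concave in $a$. It is also symmetric in $(a,b)$ and vanishes at $a=0$. Hence $C_{a,b}(s)\ge abC(s)/K^2$. Finally, $M(K-M')\ge K(M-M')^+$.
\end{proof}

If $E$ is exponential with mean one, then $\EE\log E=-\gamma$, and the convexity of $x\mapsto\log(1+se^x)$ gives
\begin{equation}\label{eq:exp}
\EE\log(1+sE)\ge\log(1+se^{-\gamma}).
\end{equation}

The next lemma says that a description that reveals little about the noise must vary slowly with the signal.

\begin{lemma}\label{lem:score}
Let $Y=S+Z$, where $S\sim\CN(0,aI_K)$, $a>0$, and $Z\sim\CN(0,I_K)$ are independent. Let $U$ be generated from $Y$, with $\delta=I(Y;U|S)<\infty$. Then, given $S=x$, the variable $U$ has a density $\varphi_u(x)$ with respect to its marginal law, which is positive and smooth in $x$. The vector $g=\frac12\nabla\log\varphi_U(S)$ satisfies
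\[
\EE[g|S]=0,\qquad \EE|g|^2\le K(1-e^{-\delta/K}).
\]
\end{lemma}
\begin{proof}
Since $I(Y;U)\le I(S;Y)+\delta<\infty$, the variable $U$ has a density $k_u(y)$ given $Y=y$, and $\EE k_u(Y)=1$ for almost every $u$. Put $\varphi_u(x)=\pi^{-K}\int k_u(y)e^{-|y-x|^2}dy$. As $Y$ is Gaussian with a larger variance than $Z$, this integral is finite and positive, and it can be differentiated under the integral sign any number of times. Differentiating gives $g=\EE[Z|S,U]$. Thus $\EE[g|S]=0$ and $\EE|Z-g|^2=K-\EE|g|^2$. The Gaussian bound on entropy now gives
\[
\delta=h(Z)-h(Z|S,U)\ge h(Z)-h(Z-g)\ge-K\log(1-\EE|g|^2/K).\qedhere
\]
\end{proof}

\section{Line Network}\label{sec:line}

The main idea is already visible when $K=1$. Consider one use of one hop, with an input of modulus $\sqrt p$. Whatever this input is, the noiseless output $S=HX$ is $\CN(0,p)$. Let $U$ be what the destination learns about the relay's observation $Y=S+Z$, so that $\delta=I(Y;U|S)$ is the rate spent on describing noise. Apply \eqref{eq:efr} to each real coordinate of $S$, conditionally on the other. With Jensen's inequality and Lemma~\ref{lem:score}, we get
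\begin{equation}\label{eq:line}
I(S;U)\le I(\mathrm{Re}\,S;U|\mathrm{Im}\,S)+I(\mathrm{Im}\,S;U|\mathrm{Re}\,S)\le\log(1+p\,\EE|g|^2)\le\log\big(1+p(1-e^{-\delta})\big).
\end{equation}
Equality holds for a Gaussian quantizer with noise variance $1/(e^\delta-1)$.

This suggests a recursion. Suppose that the rest of the line can carry rate $r$. A relay that spends $\delta$ on noise leaves $r-\delta$ for the signal, and by \eqref{eq:line} it can pass the signal only at a rate that increases with $\delta$. The best $\delta$ balances the two limits.

Two things are missing from this picture. First, the input amplitude may vary, which allows bursts and also carries information that the relay can decode. Second, for $K>1$ the argument in \eqref{eq:line} gives $K\log(1+Ks)$, with $s=p(1-e^{-\delta/K})$, whereas Gaussian quantizers achieve $C(s)$. For large $s$ these differ by about $K$. The next section deals with both points.

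\section{Layered Network with Multiple Relays}\label{sec:layered}

Define
\[
F(\delta,p)=C\big(p(1-e^{-\delta/K})\big),\qquad L=\log\log(e+P).
\]
Here $F(\delta,p)$ is the rate of a hop with power $p$ per node and Gaussian quantizers that together spend $\delta$ on noise, and $L$ approximates the rate of a noncoherent link. Time-sharing between these modes gives
\begin{equation}\label{eq:Phi}
\Phi(\delta)=\sup\big\{\EE\max\{F(\Delta,p),L\}:\ \EE\Delta\le\delta,\ \EE p\le P\big\},
\end{equation}
where the supremum is over pairs $(\Delta,p)$ of nonnegative random variables. By Lemma~\ref{lem:C}a), $F(\delta,p)\le K\log(1+p\delta)\le K\sqrt{p\delta}$, so
\begin{equation}\label{eq:Phibound}
L\le\Phi(\delta)\le L+K\sqrt{P\delta}.
\end{equation}
As $\Phi$ is also concave, it is continuous on $[0,\infty)$. We can therefore define
\begin{equation}\label{eq:rec}
r_1=C(P),\qquad r_{k+1}=\max_{\delta\ge0}\min\{\Phi(\delta),\,r_k-\delta\}.
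\end{equation}
Our main result is as follows.

\begin{theorem}\label{thm:main}
For all $K\ge1$, $D\ge1$ and $P>0$, the sum-capacity of the network of Section~\ref{sec:model}, with i.i.d.\ Rayleigh fast fading known only at the destination, satisfies
\begin{equation}\label{eq:main}
r_D-2\le C_{sum}\le r_D+4\log K+13 .
\end{equation}
The lower bound is achieved by noisy network coding with Gaussian inputs and quantizers, time-shared with noncoherent point-to-point transmission. The upper bound holds even if the nodes within each layer cooperate fully.
\end{theorem}

Section~\ref{subsec:upper} bounds the information that can cross one hop, and Section~\ref{subsec:ach} proves the lower bound. Section~\ref{subsec:proof} combines the hops and compares the result with \eqref{eq:old}.

\subsection{Upper bound}\label{subsec:upper}

We proceed in three steps. Lemma~\ref{lem:one} treats one channel use with an isotropic input of fixed norm. Lemma~\ref{lem:level} accounts for the information in the power level. Lemma~\ref{lem:hop} reduces arbitrary codes to these two cases.

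\begin{lemma}\label{lem:one}
Let $K\ge2$ and $p\ge0$. Let $W$ be uniform on the unit sphere of $\CC^K$, independent of the fading matrix $H$ and the noise $Z$. Put
\[
V=HW,\quad N=|V|,\quad \bar V=V/N,\quad S=\sqrt{Kp}\,V,\quad Y=S+Z.
\]
If $U$ is generated from $Y$ and $\delta=I(Y;U|S)<\infty$, then
\[
I(W;U|H)+I(N;U|\bar V)\le F(\delta,p)+\tfrac52\log K+8 .
\]
\end{lemma}

\begin{proof}
Let $\eta=1-e^{-\delta/K}$ and $s=p\eta$, so that $F(\delta,p)=C(s)$. If $p=0$, the left side vanishes. Otherwise, since $V\sim\CN(0,I)$, Lemma~\ref{lem:score} provides $\varphi_u$ and $g$ with $\EE|g|^2\le K\eta$. If $\delta=0$, then $\varphi_u$ is constant and the left side again vanishes. So assume $s>0$.

\smallskip\emph{Step 1: the norm.}
The variable $N$ is independent of $\bar V$, with density proportional to $x^{2K-1}e^{-x^2}$ on $x>0$. Hence $\EE N^2=K$, $\EE N^{-2}=1/(K-1)$ and $J(N)=4+1/(K-1)\le5$. The Gaussian Poincar\'e inequality gives $\Var N\le\frac12$. The score with respect to $N$ is $2\sqrt{Kp}\ip g{\bar V}$, whose second moment is at most $4K^2s$. By \eqref{eq:efr}, applied given $\bar V$, and Jensen's inequality,
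\begin{equation}\label{eq:norm}
I(N;U|\bar V)\le\tfrac12\log\big(\tfrac52+2K^2s\big).
\end{equation}

\smallskip\emph{Step 2: the phase.}
We blur the common phase of the input slightly. Let $\theta$ be a real Gaussian variable, independent of everything so far, with mean zero and variance
\[
\nu=\frac1{4K(K-1)s}.
\]
Put $(W',V',S')=e^{-\ii\theta}(W,V,S)$. Then $W'$ is uniform on the sphere, the variables $W',H,\theta$ are independent, and
\begin{equation}\label{eq:split}
I(W;U|H)=I(W',\theta;U|H)=I(W';U|H)+I(\theta;U|S').
\end{equation}
Given $S'$, the score with respect to $\theta$ is $2\ip g{\ii S}$. By \eqref{eq:efr}, the last term of \eqref{eq:split} is at most $\frac12\EE\log(1+\alpha\beta)$, where $\alpha=N^2/(K-1)$ and $\beta=\EE[|g|^2|S']/\eta$. Since $\EE\alpha\le2$ and $\EE\beta\le K$,
\begin{equation}\label{eq:phase}
I(\theta;U|S')\le\EE\log(1+\sqrt{\alpha\beta})\le\log(1+\sqrt{2K})\le\tfrac12\log(9K/2).
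\end{equation}

Given $(H,W')$, the density of $U$ is $\psi_u(S')$, where $\psi_u(x)=\EE\varphi_u(e^{\ii\theta}x)$ is positive and smooth. Let $g'=\frac12\nabla\log\psi_U(S')$. Differentiating the average gives $g'=\EE[e^{-\ii\theta}g|S',U]$. Gaussian integration by parts in $\theta$ gives $2\ip{g'}{\ii S'}=\EE[\theta|S',U]/\nu$, so that $\EE[\ip{g'}{\ii S'}^2|S']\le1/(4\nu)$. Dividing by $|S'|^2=KpN^2$ and using $\EE N^{-2}=1/(K-1)$, we obtain
\begin{equation}\label{eq:gprime}
\EE[g'|H,W']=0,\qquad \EE|g'|^2\le K\eta,\qquad \EE\ip{g'}{\ii V'/N}^2\le\eta .
\end{equation}

\smallskip\emph{Step 3: the ellipsoid.}
Let $\lambda_1\le\dots\le\lambda_K$ be the eigenvalues of $H^\dagger H$. Obtain $B$ from $(I+sH^\dagger H)^{-1}$ by lowering its largest eigenvalue to the second largest, $b=1/(1+s\lambda_2)$. Then
\[
0\prec B\preceq(I+sH^\dagger H)^{-1},\qquad \|B\|=b\le1,\qquad \tr B\ge2b .
\]
Traces and determinants are taken over $\CC$. For fixed $H$, the map $w\mapsto y=2\sqrt K B^{-1/2}w$ sends the unit sphere onto the ellipsoid
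\[
\Sigma=\{y\in\CC^K:y^\dagger By=4K\},
\]
of real dimension $m=2K-1$. Put $q=w^\dagger Bw=|By|^2/(4K)$. An invertible real-linear map $T$ multiplies the area of a hypersurface with unit normal $w$ by $|\det_\RR T|\,|T^{-\mathsf T}w|$. Here this factor is $(4K)^{m/2}\sqrt q/\det B$. So, given $H$ and $U=u$, the image of $W'$ has the smooth positive density
\[
f(y)=\frac{\psi_u(\sqrt{Kp}\,Hw)}{\EE[\psi_u(S')|H]}\cdot\frac{\det B}{\omega\,(4K)^{m/2}\sqrt q}
\]
on $\Sigma$, where $\omega=2\pi^K/\Gamma(K)$ is the area of the unit sphere. The expected logarithm of the first factor is $I(W';U|H)$.

Apply \eqref{eq:brendle} to $f$ and average over $(H,U)$. The cross term in $|\nabla^\Sigma\log\psi_U-\frac12\nabla^\Sigma\log q|^2$ has mean zero by \eqref{eq:gprime}. Stirling's bound $\log\Gamma(K)\ge(K-\frac12)\log K-K+\frac12\log(2\pi)$ gives
\[
\log\omega+\tfrac m2\log(4K)-m-\tfrac m2\log(4\pi)\le1-K+\tfrac12\log2 .
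\]
Using also $q\le b$, we arrive at
\begin{equation}\label{eq:lsi}
\begin{split}
I(W';U|H)\le{}&1-K+\tfrac12\log2+\EE\big[-\log\det B+\tfrac12\log b\big]\\
&+\EE\big[\kappa^2+\tfrac14|\nabla^\Sigma\log q|^2\big]+\EE|\nabla^\Sigma\log\psi_U|^2 .
\end{split}
\end{equation}
The next two claims show that the second line is at most $K+17/4$.

\begin{claim}\label{cl:curv}
$\EE\big[\kappa^2+\frac14|\nabla^\Sigma\log q|^2\big]\le\EE\tr B+\frac94$.
\end{claim}

The unit normal to $\Sigma$ is $\mathsf n=By/|By|$, and $\kappa=(2\tr B-\mathsf n^\dagger B\mathsf n)/|By|$. Thus $\kappa^2\le(\tr B)^2/(Kq)$. The gradient of $\frac12\log|By|^2$ in $\RR^{2K}$ is $B^2y/|By|^2$, so $\frac14|\nabla^\Sigma\log q|^2\le b^2/(4Kq)$.

Fix $H$, let $b_k\le b$ be the eigenvalues of $B$, and let $\zeta\sim\CN(0,I)$. The norm and the direction of $\zeta$ are independent, and $1+xb_k\ge(1+xb)^{b_k/b}$ for $x\ge0$. Therefore
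\[
\frac{\EE[1/q\,|H]}{K-1}=\EE\frac1{\zeta^\dagger B\zeta}=\int_0^\infty\prod_k\frac1{1+xb_k}\,dx\le\int_0^\infty(1+xb)^{-\tr B/b}dx=\frac1{\tr B-b}.
\]
Given $H$, the expectation in the claim is thus at most
\[
\frac{(\tr B)^2+b^2/4}{\tr B-b}=\tr B+b+\frac{5b^2/4}{\tr B-b}\le\tr B+\frac94 .
\]
This proves Claim~\ref{cl:curv}.

\begin{claim}\label{cl:fisher}
$\EE|\nabla^\Sigma\log\psi_U|^2\le K-\EE\tr B+2$.
\end{claim}

The tangent space of the sphere at $W'$ is the orthogonal sum of $\{v:v^\dagger W'=0\}$ and the real line through $\ii W'$. Let $\Lambda$ be the restriction of $H$ to this space, viewed as a real-linear map. Since $B^{-1}\succeq I+sH^\dagger H$, taking suprema over nonzero tangent vectors $v$ gives
\[
|\nabla^\Sigma\log\psi_U|^2=\sup_v\frac{4Kp\ip{g'}{Hv}^2}{4K\,v^\dagger B^{-1}v}
\le\sup_v\frac{p\ip{g'}{\Lambda v}^2}{|v|^2+s|\Lambda v|^2}
=\frac1\eta\ip{g'}{\big(I-(I+s\Lambda\Lambda^{\mathsf T})^{-1}\big)g'} .
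\]
Let $G=H(I-W'W'^\dagger)$ and $Q=(I+sGG^\dagger)^{-1}$. As real operators, $\Lambda\Lambda^{\mathsf T}=GG^\dagger+\ip{\ii V'}{\cdot}\,\ii V'$. By the Sherman--Morrison formula,
\begin{equation}\label{eq:SM}
\eta\,|\nabla^\Sigma\log\psi_U|^2\le g'^\dagger(I-Q)g'+\ip{g'}c^2,\qquad c=\frac{\ii\sqrt s\,QV'}{\sqrt{1+sV'^\dagger QV'}},
\end{equation}
and $|c|\le1$ because $Q^2\preceq Q$.

Given $W'$, the matrix $GG^\dagger$ is independent of $V'=HW'$. It has a Wishart law that is unitarily invariant and does not depend on $W'$. Moreover, $U$ depends on $(H,W')$ only through $V'$. Hence $Q$ is unitarily invariant and independent of $(V',U)$, while $g'$ is a function of $(V',U)$. Also $GG^\dagger\preceq HH^\dagger$, so $\tr Q\ge\tr B$. It follows that
\[
\EE[g'^\dagger(I-Q)g']=\Big(1-\frac{\EE\tr Q}K\Big)\EE|g'|^2\le\eta\,(K-\EE\tr B).
\]

For the other term in \eqref{eq:SM}, write $c=c_0\,\ii V'/N+c_\perp$ with $V'^\dagger c_\perp=0$. The coefficient $c_0$ is real, because $Q$ is Hermitian. Conjugating $Q$ by a unitary matrix that fixes $V'$ leaves $c_0$ unchanged and rotates $c_\perp$. So, given $(V',U,c_0)$, the vector $c_\perp$ is isotropic in a space of real dimension $2(K-1)$. By \eqref{eq:gprime},
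\[
\EE\ip{g'}c^2\le\EE\ip{g'}{\ii V'/N}^2+\frac{\EE|g'|^2}{2(K-1)}\le2\eta .
\]
This proves Claim~\ref{cl:fisher}.

\smallskip\emph{Step 4: collecting terms.}
By the definition of $B$,
\begin{align*}
-\log\det B+\tfrac12\log b&=\log\det(I+sH^\dagger H)+\tfrac12\log\frac{1+s\lambda_2}{1+s\lambda_1}-\tfrac12\log(1+s\lambda_1)\\
&\le\log\det(I+sH^\dagger H)+\tfrac12\log\frac{\lambda_2}{\lambda_1}-\tfrac12\log(1+s\lambda_1).
\end{align*}
The variable $K\lambda_1$ is exponential with mean one \cite{E88}. On the two-dimensional kernel of its first $K-2$ rows, $H$ acts as a $2\times2$ standard Gaussian matrix. By the min--max principle, $\lambda_2$ is at most the squared Frobenius norm of that matrix, so $\EE\lambda_2\le4$. Thus $\EE\log(\lambda_2/\lambda_1)\le\log(4K)+\gamma$. From \eqref{eq:exp}, \eqref{eq:lsi} and the two claims,
\[
I(W';U|H)\le C(s)+\tfrac{21}4+\tfrac12\log(8e^\gamma K)-\tfrac12\log(1+se^{-\gamma}/K).
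\]
Now add \eqref{eq:norm} and \eqref{eq:phase}, and use $\frac52+2K^2s\le2e^\gamma K^3(1+se^{-\gamma}/K)$. By \eqref{eq:split},
\[
I(W;U|H)+I(N;U|\bar V)\le C(s)+\tfrac52\log K+\tfrac{21}4+\gamma+\tfrac12\log72 .
\]
The last three terms sum to less than $8$.
\end{proof}

The order of magnitude of the input power can carry about $L$ nats. The next lemma shows that this rate is essentially an alternative to the rate $F$, and does not add to it.

\begin{lemma}\label{lem:level}
Let $\Delta,p\ge0$ be random variables with $\EE\Delta\le\delta$ and $\EE p\le P$, and let $T=\lceil\log^+(Kp)\rceil$. Then
\[
\EE F(\Delta,p)+\Ent(T)\le\Phi(\delta)+\tfrac13\log K+4.1 .
\]
\end{lemma}
\begin{proof}
Let $T_0=\lceil\log^+P\rceil$, so that $T_0+1\le3e^L$. The weights
\[
\mu(k)=\frac{\mathbf 1\{k\le T_0\}}{2(T_0+1)}+e^{-5/2-|k-T_0|/3},\qquad k=0,1,\dots,
\]
sum to at most $\frac12+e^{-5/2}\coth\frac16<1$. Hence $\Ent(T)\le-\EE\log\mu(T)$.

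Put $z=1+P/(Kp)$, with $z=\infty$ if $p=0$. If $T\le T_0$, then $-\log\mu(T)\le L+\log6$ and $T_0-T\le1+\log z$. If $T>T_0$, then $T-T_0\le1+\log(1+Kp/P)$. In both cases,
\begin{equation}\label{eq:length}
-\log\mu(T)\le\min\{L,\tfrac13\log z\}+\tfrac13\log(1+Kp/P)+\tfrac{17}6 .
\end{equation}
If $p(1-e^{-\Delta/K})\le K^{-2}$, then $F(\Delta,p)\le1$ by Lemma~\ref{lem:C}a). Otherwise $F(\Delta,p)+\frac13\log z\le F(\Delta,p+P/K)$ by Lemma~\ref{lem:C}b). With $p'=(Kp+P)/(K+1)$, Lemma~\ref{lem:C}a) also gives $F(\Delta,p+P/K)\le F(\Delta,p')+1$. So in both cases
\[
F(\Delta,p)+\min\{L,\tfrac13\log z\}\le\max\{F(\Delta,p'),L\}+1 .
\]
Since $\EE p'\le P$, the right side has mean at most $\Phi(\delta)+1$. The last two terms of \eqref{eq:length} have mean at most $\frac13\log(2K)+\frac{17}6$, and $1+\frac13\log2+\frac{17}6<4.1$.
\end{proof}

\begin{lemma}\label{lem:hop}
Consider $n$ uses $Y_t=H_tX_t+Z_t$ of one hop. Let $\bb X$ be any input that is independent of $(\bb H,\bb Z)$ and satisfies $\sum_t\EE|X_t|^2\le nKP$. Let $U$ be generated from $\bb Y$, with $I(\bb Y;U|\bb X,\bb H)=n\delta<\infty$. Then
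\[
\tfrac1nI(\bb X;U|\bb H)\le\Phi(\delta)+4\log K+13 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: isotropic inputs.}
We symmetrize as is usual for noncoherent channels \cite{MH99}. Let $O_t$ be i.i.d.\ Haar unitary matrices, independent of everything else, and put $X'_t=O_tX_t$ and $H'_t=H_tO_t^\dagger$. The matrices $H'_t$ are again i.i.d.\ Rayleigh, and they are independent of $(\bb X,\bb O,\bb Z)$. The signals $S_t=H_tX_t$ do not change, so neither does $n\delta=I(\bb Y;U|\bb S)$. Moreover,
\[
I(\bb X;U|\bb H)=I(\bb X';U|\bb H',\bb O)\le I(\bb X',\bb O;U|\bb H')=I(\bb X';U|\bb H').
\]
We may therefore assume that $X_t=A_tW_t$, where $A_t\ge0$ and the $W_t$ are i.i.d.\ uniform on the unit sphere, independent of $\bb A$. Define $V_t=H_tW_t=N_t\bar V_t$ as in Lemma~\ref{lem:one}, and let $p_t=A_t^2/K$.

Since $\bb A$ is independent of $(\bb H,\bb W)$,
\[
I(\bb A;U|\bb H)\le I(\bb A;U|\bb H,\bb W)=I(\bb A;U|\bb V)\le I(\bb A,\bb N;U|\bar{\bb V}).
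\]
Two uses of the chain rule now give
\begin{equation}\label{eq:three}
I(\bb X;U|\bb H)\le I(\bb A;U|\bar{\bb V})+I(\bb N;U|\bar{\bb V},\bb A)+I(\bb W;U|\bb H,\bb A).
\end{equation}
For $K=1$ we use instead
\begin{equation}\label{eq:two}
I(\bb X;U|\bb H)\le I(\bb A,\bb V;U)\le I(\bb A;U|\bar{\bb V})+I(\bb V;U|\bb A).
\end{equation}

\smallskip\emph{Step 2: fixed amplitudes.}
Condition on a value of $\bb A$. The triples $(H_t,W_t,Z_t)$ are independent, so $U_t=(U,(H_\tau,W_\tau)_{\tau\ne t})$ is generated from $Y_t$. Let $\delta_t=I(Y_t;U_t|S_t)=I(Z_t;U|\bb H,\bb W)$, which is a function of the value of $\bb A$. By independence and the chain rule,
\begin{align*}
\sum_t\delta_t&\le I(\bb Z;U|\bb H,\bb W),&
I(\bb W;U|\bb H)&\le\sum_tI(W_t;U_t|H_t),\\
I(\bb V;U)&\le\sum_tI(V_t;U_t),&
I(\bb N;U|\bar{\bb V})&\le\sum_tI(N_t;U_t|\bar V_t).
\end{align*}
For $K\ge2$, apply Lemma~\ref{lem:one} to each $t$. For $K=1$, \eqref{eq:line} and \eqref{eq:exp} give $I(V_t;U_t)\le F(\delta_t,p_t)+\gamma$. Averaging over $\bb A$, we get $\sum_t\EE\delta_t\le n\delta$ and, from \eqref{eq:three} or \eqref{eq:two},
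\begin{equation}\label{eq:fixed}
I(\bb X;U|\bb H)\le I(\bb A;U|\bar{\bb V})+\sum_t\EE F(\delta_t,p_t)+n\big(\tfrac52\log K+8\big).
\end{equation}

\smallskip\emph{Step 3: the amplitudes.}
The channel from $A_t$ to $(Y_t,\bar V_t)$ is memoryless. With $T_t=\lceil\log^+A_t^2\rceil$, it follows that
\[
I(\bb A;U|\bar{\bb V})\le\sum_tI(A_t;Y_t|\bar V_t)\le\sum_t\big(\Ent(T_t)+I(A_t;Y_t|\bar V_t,T_t)\big).
\]
We show that each of the last mutual informations is at most $\frac12\log(3K)$.

Given $T_t=0$, we have $A_t\le1$. The statistic $\ip{Y_t}{\bar V_t}$ is sufficient, and it equals $A_tN_t$ plus real Gaussian noise of variance $\frac12$. This gives the bound $\frac12\log(1+2K)$.

Given $T_t=k\ge1$, the variable $\log A_t^2$ lies in an interval of length one, so its variance is at most $\frac14$. The independent variable $\log N_t^2$ has density proportional to $\exp(Kx-e^x)$, Fisher information $K$, and variance $\sum_{l\ge K}l^{-2}\le\pi^2/6$. By data processing and Stam's inequality, the information is at most
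\[
h(\log A_t^2+\log N_t^2\,|\,T_t=k)-h(\log N_t^2)\le\tfrac12\log\big(K(\tfrac14+\tfrac{\pi^2}6)\big)\le\tfrac12\log(2K).
\]

Finally, let $(\Delta,p,T)$ be $(\delta_t,p_t,T_t)$ at an independent uniform time $t$. Then $\EE\Delta\le\delta$, $\EE p\le P$ and $\frac1n\sum_t\Ent(T_t)\le\Ent(T)$. By \eqref{eq:fixed} and Lemma~\ref{lem:level},
\[
\tfrac1nI(\bb X;U|\bb H)\le\Phi(\delta)+\tfrac{10}3\log K+12.1+\tfrac12\log3\le\Phi(\delta)+4\log K+13.\qedhere
\]
\end{proof}

\subsection{Achievability}\label{subsec:ach}

\begin{lemma}\label{lem:ach}
$C_{sum}\ge r_D-2$.
\end{lemma}
\begin{proof}
Fix $\epsilon>0$ and put $\rho_i=r_{D-i}-2-\epsilon$ for $0\le i\le D-1$. We may assume $\rho_0>0$. By \eqref{eq:rec}, there are $\delta_1,\dots,\delta_{D-1}\ge0$ such that
\begin{equation}\label{eq:targets}
\rho_{i-1}\le\Phi(\delta_i)-2-\epsilon,\qquad \delta_i\le\rho_i-\rho_{i-1}.
\end{equation}
In particular, every $\rho_i$ is positive.

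For each hop $i<D$, choose a pair $(\Delta,p)$ that comes within $\epsilon$ of the supremum defining $\Phi(\delta_i)$. We may take it to have finitely many values, with rational probabilities. To do so, truncate the values, round both the values and the probabilities down, and put the remaining mass at $(0,0)$. Divide time into frames of a common length, and label the slots of hop $i$ with pairs $(\Delta,p)$ in these proportions. Call a slot \emph{quantized} if $F(\Delta,p)>L$, and \emph{decoded} otherwise.

\smallskip\emph{Quantized slots.}
The transmitters use independent $\CN(0,Kp/(K+1))$ inputs. Each receiver uses $\hat Y=Y+\hat Z$, with independent $\hat Z\sim\CN(0,1/(e^{\Delta/K}-1))$. Then $I(Y;\hat Y|X_{\mathcal N},H)=\Delta/K$ for each receiver. The ratio of the input power to the total noise variance is $s=\frac K{K+1}p(1-e^{-\Delta/K})$, and $C(s)\ge F(\Delta,p)-1$ by Lemma~\ref{lem:C}a).

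\smallskip\emph{Decoded slots.}
If $L\le2$, these slots are idle. Otherwise they are shared equally among the $K$ pairs formed by the $k$th node of $\V_{i-1}$ and the $k$th node of $\V_i$, with one pair active at a time. The active node uses a log-uniform input of the kind used in \cite{LM03}, with $\log(1+|X|^2)$ uniform on $[0,\log(1+P/2)]$. Its receiver sees $\log|Y|^2=\log(1+|X|^2)+\log E$, where $E$ is exponential and independent of $X$. Since $h(\log E)=1+\gamma$ and $\log(1+P/2)\ge e^L-1$,
\[
I(X;Y)\ge\log\log(1+P/2)-1-\gamma\ge L+\log(1-e^{-2})-1-\gamma>L-2 .
\]
In either case, point-to-point codes give each pair a noiseless link of at least $(L-2)^+/K$ nats per decoded slot. The strict inequality lets us round its alphabet size up to an integer, after lengthening the frame if necessary.

The average power of each node is at most $KP/(K+1)+P/(2K)\le P$. On hop $D$, all slots use independent $\CN(0,P)$ inputs, and the destination does not quantize.

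Regard one frame, with its noiseless links, as one use of an auxiliary memoryless network. Any block code for this network can be run on the original one. Each layer waits for the whole block of the previous layer, decodes its point-to-point codes, and then computes and sends its own block. Pipelining a large fixed number of blocks makes the rate loss arbitrarily small, and the additional error probability vanishes with the block length. It therefore suffices to check \eqref{eq:nnc} for the auxiliary network, with independent uniform inputs on the noiseless links.

\smallskip\emph{The cuts.}
Let $\Omega$ contain $M_i$ nodes of $\V_i$, with $M_D=0$. The first term in \eqref{eq:nnc} is a sum over hops, slots and noiseless links. By Lemma~\ref{lem:C}c), a quantized slot of hop $i$ contributes
\[
C_{M_{i-1},K-M_i}(s)\ge(M_{i-1}-M_i)^+C(s)/K .
\]
At least $(M_{i-1}-M_i)^+$ of the noiseless links of hop $i$ go from $\Omega$ to $\Omega^c$. By \eqref{eq:targets}, hop $i<D$ thus contributes at least $(M_{i-1}-M_i)^+\rho_{i-1}/K$ per slot. The same holds for hop $D$, since $C(P)\ge\rho_{D-1}$. The second term in \eqref{eq:nnc} is at most $\sum_{i=1}^{D-1}M_i\delta_i/K$ per slot. Hence the right side of \eqref{eq:nnc}, per slot, is at least
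\[
\frac1K\sum_{i=1}^D(M_{i-1}-M_i)^+\rho_{i-1}-\frac1K\sum_{i=1}^{D-1}M_i(\rho_i-\rho_{i-1})
=\frac{M_0\rho_0}K+\frac1K\sum_{i=1}^D(M_i-M_{i-1})^+\rho_{i-1},
\]
by summation by parts. This is at least $M_0\rho_0/K$, and it is positive for every nonempty $\Omega$. So all sources can communicate at any common rate below $\rho_0/K$. Letting $\epsilon\to0$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proof}

Lemma~\ref{lem:ach} is the lower bound. For the upper bound we apply Lemma~\ref{lem:hop} at every relay layer, and show that its additive term $G_K=4\log K+13$ is paid only once.

Fix a code of length $n$. For $0\le i\le D-1$, put
\[
U_i=(\bb Y_D,\bb H_{i+1},\dots,\bb H_D),\qquad I_i=\tfrac1nI(\bb X_i;U_i).
\]
Along a sequence of reliable codes, Fano's inequality gives $\sum_jR_j\le I_0+o(1)$. Also $I_{D-1}\le C(P)=r_1$, since $C(P)$ is the capacity of one hop with total power $KP$ and fading known at the receiver \cite{T99}.

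Let $1\le i\le D-1$. The relays do not know the fading, so
\[
(\bb X_{i-1},\bb H_i)\to\bb Y_i\to\bb X_i\to U_i
\]
is a Markov chain. This is still true if the nodes of each layer cooperate. Since $U_{i-1}=(U_i,\bb H_i)$ and $\bb H_i$ is independent of $\bb X_{i-1}$, we have $nI_{i-1}=I(\bb X_{i-1};U_i|\bb H_i)$. Put $n\delta_i=I(\bb Y_i;U_i|\bb X_{i-1},\bb H_i)$. The chain rule and data processing give
\[
I_{i-1}+\delta_i=\tfrac1nI(\bb X_{i-1},\bb Y_i;U_i|\bb H_i)\le I_i .
\]
In particular $\delta_i$ is finite, and Lemma~\ref{lem:hop} gives $I_{i-1}\le\Phi(\delta_i)+G_K$. Together,
\[
I_{i-1}-G_K\le\min\{\Phi(\delta_i),\,(I_i-G_K)-\delta_i\}.
\]
By \eqref{eq:rec}, the inequality $I_i-G_K\le r_{D-i}$ therefore implies $I_{i-1}-G_K\le r_{D-i+1}$. It holds for $i=D-1$, so $I_0\le r_D+G_K$ by induction. The theorem follows. \hfill$\square$

\medskip
The following estimates relate $r_D$ to \eqref{eq:old} and describe it in deep networks.

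\begin{proposition}\label{prop:eval}
For all $K$, $D$ and $P$,
\[
\max\{C(P)-K\log D,\ L\}\le r_D\le L+2K^2P/D .
\]
If $D\ge KP/e^2$, then also $r_D\ge K^2P/(e^2D)$.
\end{proposition}
\begin{proof}
We first show that $r_k\ge\tau(C(P/\tau)-K\log k)$ for every $\tau\in(0,1]$. For $k=1$ this follows from the concavity of $C$. For the step from $k$ to $k+1$, take $\delta=\tau K\log(1+1/k)$ in \eqref{eq:rec}. In \eqref{eq:Phi}, use $(\delta/\tau,P/\tau)$ with probability $\tau$ and $(0,0)$ otherwise. This gives $\Phi(\delta)\ge\tau C\big(P/(\tau(k+1))\big)$, and Lemma~\ref{lem:C}a) completes the induction.

The choice $\tau=1$ gives $r_D\ge C(P)-K\log D$. Since $\det HH^\dagger$ is distributed as a product of Gamma variables of shapes $1,\dots,K$, we have $\EE\log\det HH^\dagger=K(\sum_{l\le K}l^{-1}-\gamma-1)\ge K\log(K/e)$. So $C(s)\ge K\log(Ks/e)$, and $\tau=KP/(e^2D)$ gives the last assertion. By \eqref{eq:exp}, $r_1\ge\log(1+P/e)\ge L$. Taking $\delta=0$ in \eqref{eq:rec} then shows that $r_k\ge L$ for all $k$.

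For the upper bound, let $y_k=(r_k-L)/(K^2P)\ge0$. Then $y_1\le1$, and \eqref{eq:Phibound} and \eqref{eq:rec} give $y_{k+1}+y_{k+1}^2\le y_k$. Since $\frac2{k+1}+\frac4{(k+1)^2}\ge\frac2k$, induction gives $y_k\le2/k$.
\end{proof}

\paragraph*{Remark} By Proposition~\ref{prop:eval}, the lower bound in \eqref{eq:main} is at least the one in \eqref{eq:old} plus $K-2$. Neither side of \eqref{eq:old} is uniformly within $O(\log K)$ of the sum-capacity. To see this, take $P=D/K$. The lower bound in \eqref{eq:old} is then negative and the cutset bound is at least $K\log(D/e)$, whereas
\[
K/e^2-2\le C_{sum}\le2K+\log\log(e+D)+4\log K+13 .
\]

\paragraph*{Remark} For cooperating relays, a term of order $\log K$ in the upper bound is necessary. Let one node per layer transmit, with $\log(1+|X|^2)$ uniform on $[0,\log(1+P)]$, and let the next layer decode jointly from its total received energy. The logarithm of this energy is $\log(1+|X|^2)$ plus an independent variable of variance $\sum_{l\ge K}l^{-2}\le2/K$. This achieves the rate $\log\log(1+P)-\frac12\log(4\pi e/K)$ at every depth. For $P\ge1$ that rate is at least $L+\frac12\log K-3$, while $r_D\to L$ as $D\to\infty$.

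\section{Concluding Remarks}

For the layered network with i.i.d.\ Rayleigh fast fading known only at the destination, the recursion \eqref{eq:rec} gives the sum-capacity to within $4\log K+15$ nats at every depth and SNR. One consequence is that full cooperation within each layer raises the sum-capacity by at most this amount.

We have not optimized the constants, and we do not know whether $\log K$ can be replaced by a constant when the relays do not cooperate. The upper bound uses the Gaussian law of the fading, its independence over time, and the absence of channel knowledge at the relays. It does not cover block fading or other fading laws.

\begin{thebibliography}{99}
\bibitem{LM03} A. Lapidoth and S. M. Moser, ``Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~10, 2003.
\bibitem{KO13} R. Kolte and A. \"Ozg\"ur, ``Improved capacity approximations for Gaussian relay networks,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2013. arXiv:1304.7308.
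\bibitem{ADT11} A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.
\bibitem{LKEC11} S. H. Lim, Y.-H. Kim, A. El Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, 2011. arXiv:1002.3188.
\bibitem{KOE15} R. Kolte, A. \"Ozg\"ur, and A. El Gamal, ``Capacity approximations for Gaussian relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~9, 2015.
\bibitem{NNW13} U. Niesen, B. Nazer, and P. Whiting, ``Computation alignment: Capacity approximation without noise accumulation,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~6, 2013.
\bibitem{CO12} B. Chern and A. \"Ozg\"ur, ``Achieving the capacity of the $N$-relay Gaussian diamond network within $\log N$ bits,'' arXiv:1207.5660.
\bibitem{CO15} T. A. Courtade and A. \"Ozg\"ur, ``Approximate capacity of Gaussian relay networks: Is a sublinear gap to the cutset bound plausible?'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2015.
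\bibitem{WO18} X. Wu and A. \"Ozg\"ur, ``Cut-set bound is loose for Gaussian relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.
\bibitem{HC13} S.-N. Hong and G. Caire, ``Full-duplex relaying with half-duplex relays,'' arXiv:1311.6247.
\bibitem{HMH15} S.-N. Hong, I. Mari\'c, and D. Hui, ``A novel cooperative strategy for wireless multihop backhaul networks,'' arXiv:1508.00077.
\bibitem{ND10} U. Niesen and S. Diggavi, ``The approximate capacity of the Gaussian $N$-relay diamond network,'' arXiv:1008.3813.
\bibitem{EZCS17} I. Estella Aguerri, A. Zaidi, G. Caire, and S. Shamai, ``On the capacity of cloud radio access networks with oblivious relaying,'' arXiv:1701.07237.
\bibitem{ALPC19} E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, ``A family of Bayesian Cram\'er--Rao bounds, and consequences for log-concave priors,'' arXiv:1902.08582.
\bibitem{B22} S. Brendle, ``The logarithmic Sobolev inequality for a submanifold in Euclidean space,'' \emph{Comm. Pure Appl. Math.}, vol.~75, 2022. arXiv:1908.10360.
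\bibitem{S59} A. J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Information and Control}, vol.~2, 1959.
\bibitem{E88} A. Edelman, ``Eigenvalues and condition numbers of random matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~9, no.~4, 1988.
\bibitem{MH99} T. L. Marzetta and B. M. Hochwald, ``Capacity of a mobile multiple-antenna communication link in Rayleigh flat fading,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~1, 1999.
\bibitem{T99} E. Telatar, ``Capacity of multi-antenna Gaussian channels,'' \emph{Eur. Trans. Telecommun.}, vol.~10, no.~6, 1999.
\end{thebibliography}
\end{document}
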